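# The Heavy Tail of Greedy Group Formation in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Group-based hierarchical federated learning needs client groups whose label distributions are close to the global one. The CoV-Grouping algorithm of Liu *et al.* builds such groups greedily, one after another, so each group consists of clients that all earlier groups passed over. We determine how much imbalance this pushes onto the later groups. Consider $m\ge3$ labels, minimum group size $s$, and equally sized clients whose coefficient of variation (CoV) is at most $R$. For $s^{-1/2}\le\varepsilon\le10^{-3}$, the worst-case fraction of clients placed in groups with CoV at least $\varepsilon R$ is
$$\Theta\left(\frac{\min\{m,\ \ln(2+s\varepsilon^2)\}}{s\varepsilon^2}\right).$$
Under random grouping this fraction is exponentially small in $s\varepsilon^2$. The worst-case average CoV of the greedy rule is $\Theta(R/\sqrt s)$. Its worst-case mean squared CoV is $\Theta(R^2\min\{m,\ln s\}/s)$, which exceeds that of random grouping by an unbounded factor. The upper bounds hold for every run, and the lower bounds hold with the algorithm's own random choices. The proofs treat each group as the last iterate of a subgradient method.

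**Index Terms**—Hierarchical federated learning, non-IID, group formation, greedy algorithms, herding, last iterate

## 1 Introduction

Hierarchical federated learning (HFL) [2] aggregates models within client groups before aggregating them in the cloud. Its convergence bounds improve when each group's data resemble the global data [1], [3]. Large groups achieve this easily, but they make secure aggregation [4] expensive. An edge server therefore has to balance groups of limited size.

Liu *et al.* [1] proposed CoV-Grouping for this task. It opens a group with a random client, repeatedly adds the client that gives the lowest CoV, closes the group, and starts again on the remaining clients. It performs well in their experiments, but they give no guarantee on the groups it produces.

In this paper, we ask *what the later groups pay for the choices of the earlier ones*. Standard analyses of greedy selection control a single group drawn from a balanced pool. Here the pool is balanced only at the start. The errors of successive groups may all point the same way, and a shrinking set of clients must absorb their sum.

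Our contributions are as follows.

- We bound the CoV of every group in terms of the fraction of clients left when it is opened. This yields bounds on the tail and the mean, and the same argument bounds the mean square (Theorem 3).
- We construct populations that match the tail, mean and mean-square bounds up to absolute constants, jointly in the group size, the number of labels and the threshold (Theorem 4).
- We show that no setting of the algorithm's CoV target removes the polynomial tail (Lemma 5), whereas $O(\log s)$ exchanges per client do (Theorem 7).

To our knowledge, these are the first bounds on the quality of the whole partition produced by this rule. Section 2 gives the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 compares other grouping methods, Section 6 discusses related works, and Section 7 concludes.

## 2 Group Formation Model

### 2.1 Clients and CoV

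There are $N$ clients and $m\ge2$ labels. Client $i$ has label distribution $x_i$, which we treat as a real vector. As in [1], the global label distribution is uniform. We also assume that all clients hold equally many samples. Put $z_i=x_i-\frac1m\mathbf 1$, so that $\sum_i z_i=0$. Eq. (31) of [1] then reads
$$CoV(g)=\frac{\|S_g\|}{|g|},\qquad S_g=\sum_{i\in g}z_i ,$$
with the Euclidean norm. Let $R=\max_i\|z_i\|>0$ be the largest CoV of a single client.

The $z_i$ lie in a space of dimension $m-1$. Conversely, every finite zero-sum family in $\mathbb R^{m-1}$ arises in this way after scaling.

### 2.2 Grouping Algorithm

Algorithm 2 of [1] has parameters $s=MinGS\ge2$ and $MaxCoV$. It repeats the following steps until no client is unassigned.

1. Open a group with a uniformly random unassigned client, called the *seed*.
2. Find the unassigned client whose addition gives the smallest CoV.
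3. Add that client and return to Step 2 if the group has fewer than $s$ members, or if its CoV exceeds $MaxCoV$ and the addition lowers it. Otherwise close the group.

Ties are broken arbitrarily. If the current group has sum $S$, Step 2 minimizes the *cost*
$$\kappa(S,z)=\langle S,z\rangle+\tfrac12\|z\|^2=\tfrac12\left(\|S+z\|^2-\|S\|^2\right).$$
Thus $S\mapsto S+z$ is a unit subgradient step on the convex function $\max_z(-\kappa(S,z))$. This function changes whenever a client leaves the pool.

We call $MaxCoV=\infty$ the *fixed-size* setting.

### 2.3 Performance Measures

We weight groups by their sizes and define
$$\mathrm{Tail}(\varepsilon)=\sum_{g:\,CoV(g)\ge\varepsilon R}\frac{|g|}N,\qquad V_p=\sum_g\frac{|g|}N\,CoV(g)^p\quad(p=1,2).$$
For equal group sizes, $V_1$ is the objective (33) of [1] divided by the number of groups. Throughout, $c$ and $C$ denote positive absolute constants, and
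$$\Lambda(x)=\min\{m,\ \ln(2+x)\}.$$

## 3 Worst-Case Analysis

### 3.1 Assumptions and Lemmas

We use only two properties of the algorithm. Every client other than a seed has minimum cost when added, and every group other than the last has at least $s$ members. In the lemmas and proofs of this section we scale so that $R=1$.

In both lemmas, $S$ is the sum of a group with $n\ge2$ members. The vector $y$ is the mean of any nonempty set of clients that are still unassigned when this group closes. The lemmas say that the group's error cannot point far away from the clients it leaves behind. They are proved in Section 3.3.

**Lemma 1.** $\displaystyle\langle S,y\rangle\ge\frac{\|S\|^2}{2n}-\frac52-\ln\left(2+n\|y\|^2\right).$

**Lemma 2.** $\displaystyle\langle S,y\rangle\ge\frac{\|S\|^2}{2n}-1-2m.$

### 3.2 Main Theorem on Group Quality

**Theorem 3.** *For every value of $MaxCoV$, every run of CoV-Grouping has the following properties.*

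*(a) A group $g$ that is opened when $\tau N$ clients are unassigned satisfies*
$$CoV(g)^2\le\frac{CR^2\,\Lambda(1/\tau)}{\tau s}.$$

*(b) $\mathrm{Tail}(\varepsilon)\le C\Lambda(s\varepsilon^2)/(s\varepsilon^2)$ for all $\varepsilon>0$.*

*(c) $V_1\le CR/\sqrt s$ and $V_2\le CR^2\Lambda(s)/s$.*

*Proof:* Let $\Psi(x)=3+\min\{2m,\ln(2+x)\}$, so that $\Psi\le C\Lambda$. Since $\Psi$ is positive and concave, $\Psi(nx)/n\le\Psi(sx)/s$ for $n\ge s$. Write $y_h=S_h/|h|$ for the mean of group $h$. Lemmas 1 and 2 give
$$\langle y_h,y\rangle\ge\tfrac12\|y_h\|^2-\frac{\Psi(s\|y\|^2)}s\tag{1}$$
whenever $y$ is a mean of clients assigned after group $h$ closes.

Let $\mu$ be the mean of the $\tau N$ clients that are unassigned when $g$ is opened, including its seed. The earlier groups satisfy $\sum_{h<g}|h|y_h=-\tau N\mu$. Take $y=\mu$ in (1), multiply by $|h|/N$, and sum over $h<g$:
$$\tau\|\mu\|^2+\frac12\sum_{h<g}\frac{|h|}N\|y_h\|^2\le\frac{\Psi(s\|\mu\|^2)}s.\tag{2}$$
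When $g$ is the last group, $\mu=y_g$ and (2) gives $V_2\le2\Psi(s)/s$.

For any $g$, put $x=s\|\mu\|^2$. By (2), $\tau x\le\Psi(x)$. The tangent to the logarithm at $2/\tau$ gives $\ln(2+x)\le\ln(2/\tau)+\tau x/2$. Hence
$$\tau x\le\min\{3+2m,\ 6+2\ln(2/\tau)\}\le C\Lambda(1/\tau).\tag{3}$$

To obtain (a), it suffices to show that $Q=s\|y_g\|^2$ is at most $\max\{40,16x\}$. We may assume that $g$ is not last, that $Q\ge40$, and that $\|\mu\|\le\|y_g\|$.

Write $\mu=(1-\alpha)y_g+\alpha\nu$, where $\nu$ is the mean of all clients after $g$ and $0<\alpha<1$. Then $\alpha\|\nu\|\le2\|y_g\|$. Using $2\alpha\ln(1/\alpha)\le1$, we get
$$\alpha\Psi(s\|\nu\|^2)\le3+\alpha\ln(2+4Q/\alpha^2)\le4+\ln(2+4Q)\le Q/4 .$$
Now (1) with $y=\nu$ yields
$$s\langle y_g,\mu\rangle\ge(1-\alpha)Q+\alpha Q/2-Q/4\ge Q/4 .$$
So $\|y_g\|\le4\|\mu\|$, which proves (a).

For (b), let $g$ be the first group with CoV at least $\varepsilon$, if there is one. Then $\mathrm{Tail}(\varepsilon)\le\tau$. If $\tau\le1/(s\varepsilon^2)$, we are done. Otherwise $\Lambda(1/\tau)\le\Lambda(s\varepsilon^2)$, and (a) gives the claim.

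Finally, by (b),
$$V_1=\int_0^\infty\mathrm{Tail}(\varepsilon)\,d\varepsilon\le\frac1{\sqrt s}\left(1+C\int_1^\infty\frac{\ln(2+u^2)}{u^2}\,du\right),$$
and the last integral is finite. □

### 3.3 Proofs of Lemmas 1 and 2

List the group as $z_0,\dots,z_{n-1}$ in order of selection, and put $b_t=\frac12\|z_t\|^2$. Let $b\le\frac12$ be the average of $\frac12\|z\|^2$ over the clients that define $y$.

We append $r\ge1$ artificial steps. With $M=n+r$, set $z_t=y$ and $b_t=b$ for $n\le t<M$. Define
$$S_t=\sum_{i<t}z_i\quad(1\le t\le M),\qquad a_t=\langle S_t,z_t\rangle+b_t\quad(1\le t<M).$$
The costs of the real steps telescope:
$$\sum_{t=1}^{n-1}a_t=\tfrac12\left(\|S\|^2-\|z_0\|^2\right)\ge\tfrac12\left(\|S\|^2-1\right).\tag{4}$$

For $1\le k\le t<M$ we have $a_k\le\langle S_k,z_t\rangle+b_t$. If $k<n$, this holds because the clients defining $z_t$ were available at step $k$. If $k\ge n$, it is an equality. Therefore
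$$a_k-a_t\le-\langle S_t-S_k,z_t\rangle.\tag{5}$$
Summing over $t\ge l$, where $k\le l<M$, and using $\|z_t\|\le1$ gives
$$\sum_{t=l}^{M-1}(a_k-a_t)\le\tfrac12\left(M-l-\|S_M-S_k\|^2+\|S_l-S_k\|^2\right).\tag{6}$$
Each choice is compared only with later choices, so the shrinking pool causes no difficulty.

*Proof of Lemma 1:* We use the suffix averaging of Shamir and Zhang [5]. Let $A_k$ be the average of $a_k,\dots,a_{M-1}$. By (6) with $l=k$, we have $a_k-A_k\le\frac12$. Hence, for $k<n$,
$$A_k-A_{k+1}=\frac{a_k-A_k}{M-k-1}\le\frac1{2(M-k-1)}.$$
It follows that $A_1-A_n\le H/2$, where $H=\sum_{i=r}^{n+r-2}1/i$. Since $(n+r-1)A_1=\sum_{t=1}^{n-1}a_t+rA_n$, (4) gives
$$(n-1)A_n\ge\tfrac12\left(\|S\|^2-1\right)-\tfrac12(n+r-1)H.\tag{7}$$

Choose $r=\min\{n-1,\lceil\|y\|^{-2}\rceil\}$, with $r=n-1$ if $y=0$. Then (7) implies $A_n\ge\|S\|^2/(2n)-\frac12-H$. This choice also gives
$$A_n=\langle S,y\rangle+\tfrac{r-1}2\|y\|^2+b\le\langle S,y\rangle+1$$
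and
$$H\le1+\ln\frac{n+r-2}r\le1+\ln(2+n\|y\|^2).$$
These three inequalities prove the lemma. □

*Proof of Lemma 2:* Take $r=1$ and let $a^*=\max_t a_t$. By (4), $a^*\ge\|S\|^2/(2n)-\frac12$. Since $a_n\le\langle S,y\rangle+\frac12$, it suffices to prove $a_n\ge a^*-2m$.

Suppose not. For $j=0,\dots,m$, let $k_j<n$ be the last index with $a_{k_j}\ge a^*-2j$. By (5), $a_{t+1}\ge a_t-1$, so $a_{k_j}<a^*-2j+1$.

Fix $i<j$ and write $k=k_i$, $l=k_j$. Then $k<l$, and $a_t\le a_l<a_k-1$ for all $t\ge l$. Adding (6) for the pairs $(k,l)$ and $(l,l)$ gives
$$M-l<M-l-\langle S_M-S_k,\ S_M-S_l\rangle .$$
Thus the $m+1$ vectors $S_M-S_{k_j}$ have pairwise negative inner products. A space of dimension $m-1$ contains at most $m$ such vectors, a contradiction. □

The same argument gives an explicit bound when all groups have size $s$. With $r=1$, (7) yields
$$\|S_g\|^2\le2(s-1)\langle S_g,y\rangle+s(\ln s+2).$$
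Let $y$ be the mean of the last group, and sum over the other groups. The inner products add up to $-s\|y\|^2$, so
$$V_2\le\frac{(\ln s+2)R^2}s.\tag{8}$$

### 3.4 Key Observations

First, the imbalance is confined to the end of the run. Every group opened in the first half has CoV $O(R/\sqrt s)$. By (3), omitting final groups that hold a fraction $\tau\le\frac12$ of the clients shifts the overall label distribution by only $O(R\sqrt{\tau\Lambda(1/\tau)/s})$. This supports the recommendation in [1] to combine greedy formation with sampling that avoids groups of high CoV.

Second, the bounds transfer to the group heterogeneity $\zeta_g$ of [1]. Suppose that client losses have the label-shift form $f_i=\sum_jx_{ij}\ell_j$, and that the matrix with columns $\nabla\ell_j$ has operator norm at most $G$. Then $\|\nabla f_g-\nabla f\|\le G\cdot CoV(g)$. Equality holds with $G=1$ when $\ell_j$ is half the squared distance to the $j$-th basis vector. So the lower bounds below are also lower bounds on gradient heterogeneity.

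Third, Lemma 1 holds in any Hilbert space. The logarithmic bounds therefore also apply when the greedy rule is run on centered gradients or kernel features.

## 4 Matching Lower Bounds

### 4.1 Main Theorem on Tightness

**Theorem 4.** *Let $m\ge3$ and $s^{-1/2}\le\varepsilon\le10^{-3}$. There is a population on which fixed-size CoV-Grouping satisfies, with probability at least $\frac12$ over its seeds,*
$$\mathrm{Tail}(\varepsilon)\ge\frac{c\,\Lambda(s\varepsilon^2)}{s\varepsilon^2}.$$
*Consequently, for $s\ge10^6$, the worst-case expectations of $V_1$ and $V_2$ are $\Theta(R/\sqrt s)$ and $\Theta(R^2\Lambda(s)/s)$.*

We use two constructions. The first produces the polynomial tail, and the second produces the factor $\Lambda$.

**Lemma 5.** *Let $s^{-1/2}\le\delta\le1/12$. There is a zero-sum population in $\mathbb R^2$ with $R\le2$ such that, in every run and for every $MaxCoV$, a fraction at least $1/(20s\delta^2)$ of the clients lie in groups with CoV at least $\delta$.*

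**Lemma 6.** *Let $L\ge144$ and $t\ge1$ be integers. Put $P=10^{4(L+1)}$ and $\delta=(300t)^{-1/2}$, and let $s\ge P^6t$. There is a zero-sum population in $\mathbb R^{3L+3}$ with $R\le2$ such that, with probability at least $\frac12$, the fixed-size algorithm places a fraction at least $L/(48s\delta^2)$ of the clients in groups with CoV at least $\delta/24$.*

*Proof of Theorem 4:* Let $L\ge-1$ be the largest integer with $3L+3\le m-1$ and $10^{24(L+1)}\le s\varepsilon^2$. Then $\Lambda(s\varepsilon^2)\le C(L+2)$.

If $L<144$, apply Lemma 5 with $\delta=2\varepsilon$. Otherwise apply Lemma 6 with $t=\lfloor(300\cdot48^2\varepsilon^2)^{-1}\rfloor\ge1$. This choice gives $48\varepsilon\le\delta\le68\varepsilon$ and $P^6t\le s$.

Finally, $V_p\ge(\varepsilon R)^p\,\mathrm{Tail}(\varepsilon)$. Take $\varepsilon=s^{-1/2}$ for $p=1$ and $\varepsilon=10^{-3}$ for $p=2$, and compare with Theorem 3(c). □

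### 4.2 Proof of Lemma 5

Put $q=\lceil8s\delta^2\rceil$, so that $q\le9s\delta^2\le(s-2)/8$. Let $a=\delta/q$ and $B=3s$. Take $2Bq$ *light* clients $(a,0)$, and $B$ *heavy* clients of each of the types $(-\delta,1)$ and $(-\delta,-1)$. Write a partial sum as $(\sigma,e)$. If it includes at most $s$ light clients, then $\sigma\le sa$ and $\delta\sigma\le\frac18$.

When $e=0$, a heavy client costs at least $\frac12-(\delta+a)\sigma>0$ more than a light one. After a heavy seed, the opposite heavy client has cost $\frac32\delta^2-\frac12$ and is chosen next. So, while light clients last, the first $s$ members of a group include either no heavy client or one opposite pair.

Such a group closes at size $s$, whatever $MaxCoV$ is. It has $e=0$ and $0\le\sigma\le sa$, so a light client cannot lower its CoV. Neither can a heavy one, because for $n\ge s$,
$$(\sigma-\delta)^2+1-\sigma^2(1+1/n)^2\ge1-2\delta\sigma-3\sigma^2/s>0 .$$

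The group in which the light clients run out continues with heavy clients of alternating signs. It closes by size $s+1$, since a heavy client cannot lower its CoV when $e=0$. For $\sigma\ge0$ this is the inequality above. For $\sigma<0$, the addition moves the first coordinate of the mean toward $-\delta$ and away from zero.

Thus at most $4Bq/(s-2)+s+1\le B$ heavy clients share a group with a light one. At least $B$ lie in all-heavy groups, whose CoV is at least $\delta$. They form a fraction at least $1/(2q+2)\ge1/(20s\delta^2)$ of the population. □

### 4.3 Proof of Lemma 6

We design a group that passes through $L$ phases. Starting a phase carries a one-time fee of about $\frac13$, so the greedy rule postpones it until the new phase is cheaper by that amount. Each phase therefore lowers the running cost by about $\frac13$. Meanwhile a client type $y$ becomes steadily more useful without ever being the cheapest. Its copies are left for the last groups.

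**Step 1: Client types.** Let $\eta=1/300$, $\lambda=10^4$, and $T_j=\lambda^{2(L+1-j)}t$ for $0\le j\le L+1$. Thus $T_0=P^2t\le s/P^4$. Choose vectors $v_0,\dots,v_{L+1}$ with $T_j\|v_j\|^2=\eta$ and, for $j<l$,
$$T_j\langle v_j,v_l\rangle=\begin{cases}+1/3,&j=0,\ l\ge2,\\ -1,&1\le j\le L-1,\ l=j+1,\\ -1/3,&\text{otherwise.}\end{cases}$$
The prescribed Gram matrix of the vectors $\sqrt{T_j}\,v_j$ has diagonal $\eta$. Its off-diagonal entries have absolute value at most $\lambda^{-|j-l|}$. By diagonal dominance, its eigenvalues are at least $\eta/2$. So the vectors exist in $\mathbb R^{L+2}$, and for all real $k_j$,
$$\Big\|\sum_jk_jv_j\Big\|^2\ge\frac\eta2\sum_j\frac{k_j^2}{T_j}.\tag{9}$$

Add orthonormal vectors $e_1,e_1',\dots,e_L,e_L',e_*$, orthogonal to all the $v_j$. Put $n_0=s-\sum_{j=1}^LT_j\ge3s/4$. The client types are as follows.

| Type | Vector |
|---|---|
| filler | $u=T_0v_0/n_0$ |
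| starter $j$, $1\le j\le L$ | $v_j+\frac12e_j+p_je_j'$ |
| runners $j$, $1\le j\le L$ | $v_j\pm e_j$ |
| outlier | $y=v_{L+1}$, of norm $\delta$ |
| ballast | $\beta\pm e_*$ |

In Step 2 we choose $p_j>0$ so that the fee $F_j=\frac18+\frac12p_j^2$ lies in $[0.32,0.35]$. In Step 3 we choose $\beta$ orthogonal to $e_*$ and $y$, with $\|\beta\|\le1/(4\sqrt{T_0})$. All norms are then at most 2.

**Step 2: The designed group.** Phase 0 consists of $n_0$ fillers. Phase $j\in\{1,\dots,L\}$ consists of starter $j$ followed by $T_j-1$ runners $j$. Their signs alternate, so that the $e_j$-coordinate of the sum stays $\pm\frac12$. This makes $s$ clients in all, and every partial sum satisfies
$$\|S\|\le\sum_{j=0}^L\sqrt{\eta T_j}+\sqrt L\le\sqrt{T_0}.$$

We show that, with suitable fees, each client after the seed is strictly the cheapest of all types. Call the type that would continue the current phase the *incumbent*.

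After a fraction $\xi\in(0,1]$ of phase 0, the incumbent is a filler, with cost between $0$ and $2\eta\xi$. At that point $\langle S,v_1\rangle=-\xi/3$, and $\langle S,v_l\rangle=\xi/3$ for $l\ge2$.

After a fraction $\xi\in(0,1]$ of phase $j\ge1$, the Gram matrix gives
$$\begin{aligned}
\langle S,v_j\rangle&=-j/3+\xi\eta,\\
\langle S,v_{j+1}\rangle&=-(j-2)/3-\xi&&(j<L),\\
\langle S,v_l\rangle&\ge-(j-1)/3&&(l\ge j+2\text{ or }l=L+1),\\
\langle S,v_l\rangle&\ge-l/3+\eta-\textstyle\sum_{i\ge1}\lambda^{-2i}\ge-l/3&&(0\le l<j).
\end{aligned}$$

The cost of a starter or runner $l$ is $\kappa(S,v_l)$ plus a nonnegative extra term.

- Before phase $l$ begins, this term is $F_l$ for the starter and $\frac12$ for each runner.
- Afterwards it is at least $3F_l-\frac12>0$ for the starter, and it is $0$ for one runner and $1$ for the other.

So in phase $j\ge1$ the incumbent costs $\kappa(S,v_j)\le-j/3+2\eta$, while fillers have nonnegative cost. In every phase, ballast costs at least $\frac12-\|S\|\|\beta\|\ge\frac14$. It follows that, in every phase $j\ge0$, the cheapest type is either the incumbent or, if $j<L$, starter $j+1$.

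For $j<L$, consider the incumbent's cost minus $\kappa(S,v_{j+1})$. This difference does not depend on the fees. It increases strictly during phase $j$ and ends within $2\eta$ of $\frac13$. Choose $F_{j+1}$ just below its final value and above all its earlier values. Then starter $j+1$ becomes cheapest exactly when phase $j$ ends.

Hence a filler seed produces the designed group whenever its members are available. The sum $S^*$ of this group satisfies
$$\langle S^*,y\rangle=-(L-1)/3.\tag{10}$$

**Step 3: The population.** A *kit* consists of the members of the designed group, $n_0$ further fillers, $Y=100(L-2)t$ outliers, and $4T_0$ ballast clients of each sign. Set
$$\beta=-\frac{S^*+T_0v_0+Yy}{8T_0},$$
so that a kit sums to zero. Since $Y\delta^2=(L-2)/3$, the numerator is the projection of $S^*+T_0v_0$ onto $y^\perp$. Its norm is at most $2\sqrt{T_0}$, so $\beta$ has the promised properties.

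A kit has at most $10T_0$ non-fillers and at most $3s$ clients. The population consists of $K=sP^2$ kits.

**Step 4: Groups with other seeds.** Consider any group that closes while a filler remains. Comparing each step with the addition of a filler shows that all partial sums satisfy $\|S\|\le2+s\|u\|\le\sqrt{T_0}$. A filler therefore costs at most $T_0/n_0<\frac14$, and so does every greedily chosen client.

We claim that the group uses at most $200P$ kits' supply of each starter and runner type.

A ballast client costs at least $\frac14$ unless it brings the $e_*$-coordinate closer to zero. So the group contains at most two ballast clients, and their $\beta$-parts have total norm at most 1.

Let $k_j$ count the starters and runners $j$ in the group. Projecting its sum onto the span of $v_0,\dots,v_{L+1}$ and applying (9) gives $\frac\eta2k_j^2/T_j\le4T_0$. Hence $k_j\le49PT_j$. A kit holds at least $T_j/4$ runners $j$ of each sign, which proves the claim for runners.

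For starters, note that $|\langle S,v_j\rangle|\le P$. The runner $v_j-e_j$ can thus be chosen greedily only when $\langle S,e_j\rangle\ge-P$, so $\langle S,e_j\rangle\ge-P-2$ throughout. Once $k$ starters $j$ are present, another costs at least
$$-P-\tfrac12(P+2)+p_j(kp_j-1)\ge0.39k-1.5P-2.$$
At most $4P+1$ are therefore used, and the claim follows.

**Step 5: Most kits become designed groups.** During the first $K$ groups, at least $2n_0K-sK\ge sK/2$ fillers remain. Each seed is therefore a non-filler with conditional probability at most $20T_0/s\le20/P^4$. By Markov's inequality, with probability at least $\frac12$, the number $J$ of such seeds is at most $40K/P^4$. Assume this event from now on.

By Step 4, these $J$ groups use at most $200PJ\le K/P^2$ kits' supply of each starter and runner type. By induction, every filler-seeded group among the first $K-K/P^2$ finds its members available and is a designed group. There are thus at least $K(1-2/P^2)$ designed groups. The starters and runners outside them number at most $2KT_0/P^2\le KY$.

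**Step 6: Where the outliers go.** We use the identity $\sum_g\langle S_g,y\rangle=0$. By (10), the designed groups contribute at most $-KL/4$.

Only outliers and fillers have positive inner product with $y$, namely $\delta^2$ and $1/(3n_0)$. Hence
$$\langle S_g,y\rangle\le\langle S,y\rangle+1,$$
where $S$ is the partial sum just before the last outlier joined $g$. We take $S=0$ if $g$ has no outlier. If that outlier was not the seed, $\langle S,y\rangle$ is at most the cost of every client then available. We divide the groups that are not designed into three classes.

*(i) A filler remains when $g$ closes.* By Step 4, $\langle S_g,y\rangle\le2$. There are at most $3K$ groups, so this class contributes at most $6K$.

*(ii) No filler remains, but both ballast types do.* Comparison with the cheaper ballast type gives $\|S_{i+1}\|^2\le\|S_i+\beta\|^2+1$ for the successive partial sums. By induction, $\|S_i\|\le i\|\beta\|+2\sqrt i$. The cheaper ballast type costs at most $\|S_i\|\|\beta\|+1$, so
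$$\langle S_g,y\rangle\le s\|\beta\|^2+2\sqrt s\,\|\beta\|+2\le\frac{s}{8T_0}+3\le\frac s{T_0}.$$
There are at most $1+10T_0K/s\le11T_0K/s$ such groups. They contribute at most $11K$.

*(iii) No filler remains, and some ballast type is exhausted.* The first such group contributes at most $s\delta^2+1\le K$. Call the groups after it *final*. They contain no fillers, and they contain ballast of at most one sign.

The final groups must therefore contribute at least $KL/4-18K\ge KL/8$.

In a final group with CoV below $\delta/24$, fewer than half of the members are ballast, as the $e_*$-coordinate shows. At most $2KY$ outliers, starters and runners are available to the final groups. So the final groups with CoV below $\delta/24$ have at most $4KY$ members in total. They contribute at most $4KY\delta^2/24\le KL/18$.

The other final groups contribute at least $KL/16$, and each of their members contributes at most $\delta^2$. They thus contain at least $KL/(16\delta^2)$ of the at most $3sK$ clients. □

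## 5 Compared with Other Grouping Algorithms

In this section $s$ divides $N$, and all groups have size $s$.

*Random grouping* has $\mathbb E V_2\le R^2/s$. Standard concentration bounds [6], [7] also give $\mathbb E\,\mathrm{Tail}(\varepsilon)\le2e^{-s\varepsilon^2/2}$. On the populations of Theorem 4 with $\varepsilon=10^{-3}$, the expected $V_2$ of CoV-Grouping is therefore at least $c\min\{m,\ln s\}$ times that of a method that never reads the labels.

*Optimal grouping* is far better when there are few labels. By the Steinitz lemma in the form of [8], a zero-sum family in $\mathbb R^d$ with norms at most $R$ has an ordering whose prefix sums have norm at most $dR$. Cutting this ordering into blocks gives $CoV(g)\le2(m-1)R/s$ for every group.

*Pairwise exchange*, the classical local search for anticlustering [9], removes the tail of the greedy partition. Bound (8) limits the work required.

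**Theorem 7.** *Starting from any output of fixed-size CoV-Grouping, at most $N(\ln s+2)/2$ exchanges of two clients, each of which lowers $V_2$, suffice to reach $CoV(g)^2\le3R^2/s$ for every group.*

*Proof:* Exchanging $i\in g$ with $j\in h\ne g$ changes the sum of the squared norms of the group sums by
$$2\langle S_g-S_h,z_j-z_i\rangle+2\|z_i-z_j\|^2.$$
Average this expression over $i\in g$ and over all clients $j$, with $h$ the group of $j$. The average is at most $4R^2-2s\,CoV(g)^2$, and the terms with $h=g$ are nonnegative. If $CoV(g)^2>3R^2/s$, some exchange therefore lowers the sum by more than $2R^2$. By (8), the sum is initially at most $NR^2(\ln s+2)$. □

## 6 Related Works

### 6.1 Group Formation in Federated Learning

Wang *et al.* [3] analyze hierarchical SGD and the divergence between randomly formed groups. Astraea [10] fills groups greedily using Kullback–Leibler divergence, and Mhaisen *et al.* [11] optimize the assignment of clients to edge servers. Fed-CBS [12] samples a cohort sequentially using a quadratic imbalance measure. Liu *et al.* [1] introduced the algorithm studied here and bounded its running time. Our results concern the entire partition, including the groups formed after the pool has become skewed.

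### 6.2 Herding and Greedy Balancing

Building a single group is a form of herding [13]. The interpretation of herding as a subgradient or conditional gradient method is due to Welling [13] and Bach *et al.* [14]. Its usual guarantees assume that points can be reused. Lu *et al.* [15] show that a greedy ordering without replacement can have prefix sums of linear size. Czerwiński *et al.* [16] study the greedy choice of signs for vectors from a finite set. These works do not address repeated restarts on a shrinking pool, which is what produces the tail in Theorems 3 and 4.

### 6.3 Last Iterates of Subgradient Methods

Shamir and Zhang [5] showed that the last iterate loses at most a logarithmic factor, and the proof of Lemma 1 adapts their argument. Harvey *et al.* [17] showed that the factor is necessary, and Zamani and Glineur [18] found exact rates. Koren and Segal [19] asked about fixed dimension. We recall that a 2026 preprint of Beretta *et al.* [20] obtains the order $\min\{d,\log n\}$ for $n$ steps in dimension $d$. We cite it from memory and do not rely on it. We claim no novelty for what Lemmas 1 and 2 say about a single fixed function.

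The new ingredients in the upper bound are the dependence on $\|y\|$ in Lemma 1 and the summation (2) over all groups. The lower bound does not follow from a bad convex function either. Here the intercept of each affine piece is dictated by its slope, the slopes must sum to zero, the start is random, and the pieces are consumed as they are used.

## 7 Conclusion

For equally sized clients, we have determined the worst-case tail, mean and mean square of the CoV under CoV-Grouping, up to absolute constants. The mean has the same worst-case order as under random grouping. The tail is polynomial, and the mean square is larger by a factor of order $\min\{m,\ln s\}$.

These worst-case results do not contradict the experiments in [1]. In particular, the constants in Lemma 6 are very large and have not been optimized. Two questions remain open: the sharp constant in (8), and whether Theorem 3 extends to unequal sample counts, where the denominator of the CoV also affects the greedy choice.
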